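# When Historical Energy Is Sufficient: A Dimension-Free Forecasting Law for Nonlinear Training

Claude

*Autonomous unpublished manuscript*

## Table of Contents

01 Training Extrapolation and Its Missing Guarantee

02 Historical Energy vs. Nonlinear Response

03 Geometry of the Restricted Run

04 Exact Constants and Counterexamples

05 Concluding Remarks

## 01 Training Extrapolation and Its Missing Guarantee

### From low-rank checkpoints to reliable forecasts

1. **Extrapolated training.** Checkpoints from reinforcement learning with verifiable rewards (RLVR) often lie near a subspace of very low dimension. Several methods use this to skip training steps.

2. **The available evidence.** These methods see only the past. Their main diagnostic is the fraction $M_r$ of historical energy outside the leading $r$ singular directions.

3. **The challenge.** Wu and Zhou (2026) study a fixed number of gradient steps, in fixed dimension, as the step size $\eta$ tends to zero. They show that the response missed by a line has order $\sqrt{M_1}$. In that limit, the total training time vanishes.

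4. **This work.** We prove a square-root bound at every rank, over a training time that does not vanish. It applies to the true nonlinear dynamics of gradient descent, heavy ball and AdamW.

**Problem statement.** If a run has stayed within $\varepsilon$ of a low-dimensional subspace, must it remain within $O(\varepsilon)$ of it? Does its past determine its future to that accuracy?

### Related work: three lines of research

**Training subspaces.** Li et al. (2023) train inside a subspace extracted from an earlier trajectory. Wei et al. (2026), Wang et al. (2026) and Chen et al. (2026) extrapolate RLVR checkpoints and evaluate the forecasts empirically. The closest theory is the small-step analysis of Wu and Zhou. It treats historical ranks one and two, and its response theorem leaves AdamW open.

**Reduced models and extrapolation.** Standard error bounds for proper orthogonal decomposition cover the interval that supplied the snapshots (Kunisch and Volkwein, 2001; Koc et al., 2021). Bounds for later times typically take a future residual or model defect as an input (for example, Kasyap et al., 2026). Analytic continuation avoids that input, but in general turns an error $\varepsilon$ into $\varepsilon^\gamma$ with $\gamma<1$. This loss occurs even for positive mixtures of decaying exponentials (Brown and Grabovsky, 2024).

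**Finiteness in analytic dynamics.** Following Bautin, chains of ideals yield uniform zero counts and growth bounds for analytic families (Françoise and Yomdin, 1997; Roytwarf and Yomdin, 1997). Novikov and Yakovenko (1999) apply such chains to polynomial vector fields, with bounds that depend on the ambient dimension. We borrow this idea. It does not apply directly here, because the dimension is unbounded and optimizer memory makes $\eta\to0$ a singular limit.

### Research gap and contributions

What is missing is a bound on future error that is linear in the historical residual and needs no measurement of the future residual.

**Energy-to-response law.** With $P$ observed steps and $H$ future steps, restricted training has relative error
$$E\le C(1+H/P)^N\sqrt{M_r}.$$
Under the boundedness and non-stalling conditions below, this holds for every real-analytic loss, uniformly in the step size. For polynomial losses, and analytic functions of boundedly many polynomial features, the underlying estimate is also independent of the number of parameters. Convexity and spectral gaps are unnecessary.

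**Forecasting without the loss.** Two runs on different losses in the class, whose histories are close and nearly low-rank, have futures that are close to the same order. For gradient descent on polynomial losses, an SVD and one convex regression achieve this accuracy.

**Exact price and limits.** For convex quadratic losses we find the best constant for subspace capture at every rank. Counterexamples show that smoothness cannot replace analyticity, and that derivative bounds cannot replace bounded algebraic complexity.

## 02 Historical Energy vs. Nonlinear Response

### One recurrence covers three optimizers

A run in $\mathbb R^d$ has $n=P+H$ steps, with $H\ge1$. Given a gradient field $g$, it obeys, in each coordinate,
$$
\mu_{t+1}=B\mu_t+(I-B)\,q(g(\theta_t)),\qquad
\theta_{t+1}=\theta_t-\eta\,\psi(\theta_t,\mu_{t+1})+\xi_t .
$$

| Optimizer | State $\mu$ | $B$ | $q(g)$ | $\psi$ | Norm on $\mathbb R^d$ |
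|---|---|---|---|---|---|
| Heavy ball; gradient descent if $\beta=0$ | $m$ | $\beta$ | $g$ | $m$ | $\ell^2$ |
| AdamW | $(m,v,b_1,b_2)$ | $\mathrm{diag}(\beta_1,\beta_2,\beta_1,\beta_2)$ | $(g,g^2,0,0)$ | $\dfrac{m/(1-b_1)}{\sqrt{v/(1-b_2)+\nu_{\rm in}}+\nu_{\rm out}}+\lambda\theta$ | $\ell^\infty$ |

The decay rates are fixed in $[0,1)$. The variables $b_1,b_2$ implement bias correction. We write $\|\cdot\|$ for the norm in the last column.

The perturbations $\xi_t$ are arbitrary. They enter only through their partial sums:
$$\Xi_t=\sum_{j<t}\xi_j,\qquad \delta=\max_{t\le n}\|\Xi_t\|.$$

### The assumptions describe a bounded run

Fix a real-analytic map $A:\mathbb R^k\to\mathbb R^k$, a degree $D\ge1$ and a number $\Lambda\ge1$. A run is **admissible** if the following conditions hold.

**Field.** We have
$$g(\theta)=\sum_{i=1}^kA_i(f(\theta))\,G_i(\theta).$$
Here $f:\mathbb R^d\to\mathbb R^k$ and $G_i:\mathbb R^d\to\mathbb R^d$ are polynomial maps of degree at most $D$. Their norms are at most $\Lambda$ on the unit ball about $\theta_0$.

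**Window.** We have $\eta n\le\Lambda$, $\|m_0\|\le\Lambda$, and $\|\theta_t-\theta_0\|\le\Lambda$ for all $t\le n$.

**AdamW only.** The numbers $\|\theta_0\|,\lambda,\nu_{\rm in},\nu_{\rm out}$ and the entries of $v_0$ lie in $[0,\Lambda]$. Initially $b_1,b_2\in[0,1]$. Along the run, every quantity under the square root is at least $1/\Lambda$. This last condition is automatic if $\nu_{\rm in}\ge1/\Lambda$.

The field condition includes three useful cases.

- **Polynomial losses:** take $k=1$ and $A=1$. Examples are matrix factorization, deep linear networks, linear attention and polynomial networks under squared loss. Width and sample size enter only through $\Lambda$.
- **An analytic head on $k$ polynomial features:** for $L=\Phi\circ f$, take $A=\nabla\Phi$ and $G_i=\nabla f_i$.
- **Any fixed analytic loss:** take $k=d$ and $f(\theta)=\theta$. One example is the expected reward, over finitely many prompts and responses, of a transformer with analytic activations and stabilized normalization. In this case the constants depend on the model and the task.

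### Two trajectories are compared

For an $r$-dimensional subspace $S$, define the historical residual
$$\varepsilon=\max_{t\le P}\operatorname{dist}(\theta_t-\theta_0,S).$$
The subspace may depend on the run in any way.

For a sequence $x_0,\dots,x_t$, let $\Psi_t[x]$ be the direction $\psi$ that the optimizer computes at time $t$, starting from $\mu_0$ and evaluating gradients along $x$.

**TRUE** is the run itself: $\theta_{t+1}=\theta_t-\eta\Psi_t[\theta]+\xi_t$.

**Restricted** shares the history and then moves only along $S$:
$$
\hat\theta_t=\theta_t\quad(t\le P),\qquad
\hat\theta_{t+1}=\hat\theta_t-\eta\hat\Pi\Psi_t[\hat\theta]\quad(t\ge P).
$$
Here $\hat\Pi$ is any projector onto $S$ of norm at most $\max(r,\Lambda)$. Section 03 constructs one. Unlike the restricted model of Wu and Zhou, this one is not linearized.

### The historical residual controls the whole window

**Theorem 1 (linear response bound).** Fix $r,A,D,\Lambda$ and the decay rates. There are constants $C,N,P_0$, independent of $d,\eta,P,H$ and $S$, with the following property. Every admissible run with $P\ge P_0$ satisfies
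$$
\max_{t\le n}\operatorname{dist}(\theta_t-\theta_0,S)\ \le\ R:=C\,(n/P)^N(\varepsilon+\delta). \tag{1}
$$
If $R\le1$, then also
$$
\|\theta_{P+j}-\hat\theta_{P+j}\|\le \frac jn\,R+C\delta\qquad(1\le j\le H). \tag{2}
$$
For gradient descent and heavy ball on polynomial losses, $P_0$ depends only on $r$ and $D$.

In the last case, enlarging $\Lambda$ admits any step size, including steps beyond the stability threshold.

The theorem holds path by path, so it covers minibatch gradient descent and heavy ball. Suppose the gradient errors are martingale differences with second moment at most $\varsigma^2$. Then $\Xi_t$ is $-\eta$ times an exponential average of their partial sums. Doob's inequality gives $\mathbb E\delta^2\le4\Lambda\eta\varsigma^2$.

### The square-root law holds at every rank

Let $u_t=\theta_{t+1}-\theta_t$ and $U=[u_0,\dots,u_{P-1}]$. Define
$$
\bar u=\frac{\|U\|_F}{\sqrt P},\qquad
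M_r=\frac{\sum_{i>r}\sigma_i(U)^2}{\|U\|_F^2},\qquad
E=\frac1H\sum_{j=1}^H\frac{\|\theta_{P+j}-\hat\theta_{P+j}\|_2}{\|\theta_{P+j}-\theta_P\|_2}.
$$

**Corollary 1 (energy and forecast error).** In Theorem 1, consider gradient descent or heavy ball with $\delta=0$. Let $S$ be the span of the leading $r$ left singular vectors of $U\ne0$. Suppose that $R\le1$, and that the run does not stall: $\|\theta_{P+j}-\theta_P\|_2\ge\vartheta j\bar u$ for some $\vartheta>0$ and all $j\le H$. Then
$$E\le (C/\vartheta)(1+H/P)^N\sqrt{M_r}.$$

*Proof.* Cauchy–Schwarz gives $\varepsilon\le\sum_{t<P}\operatorname{dist}(u_t,S)\le P\bar u\sqrt{M_r}$. Substitute this in (2). ∎

For AdamW the same Euclidean statement follows by equivalence of norms, with constants that then depend on $d$. The power $1/2$ is optimal, by the rank-one results of Wu and Zhou.

### A low-rank past determines the future

**Theorem 2 (stability under an unknown loss).** Let $\theta,\theta'$ be admissible runs with the same optimizer, step size, length and initial point. Their fields, initial optimizer states and perturbations may differ. Put $\varepsilon'=\max_{t\le P}\|\theta_t-\theta'_t\|$. With constants of the same kind as in Theorem 1, $P\ge P_0$ implies
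$$\max_{t\le n}\|\theta_t-\theta_t'\|\le C(n/P)^N(\varepsilon+\varepsilon'+\delta+\delta').$$

Thus every admissible model that fits a nearly low-rank history also forecasts it.

For gradient descent on a polynomial loss, this leads to an algorithm. It is operator inference (Peherstorfer and Willcox, 2016) in integral form (Schaeffer and McCalla, 2017).

1. Let $\Pi$ be the orthogonal projector onto $S$. Set $\bar\theta_t=\theta_0+\Pi(\theta_t-\theta_0)$ for $t\le P$.
2. Consider polynomial maps $\bar g:\theta_0+S\to S$ of degree at most $D$, bounded by $\Lambda$ on the unit ball about $\theta_0$. Choose one that minimizes
$$\max_{t\le P}\Big\|\bar\theta_t-\theta_0+\eta\sum_{j<t}\bar g(\bar\theta_j)\Big\|.$$
3. Continue with $\bar\theta_{t+1}=\bar\theta_t-\eta\bar g(\bar\theta_t)$ for $t\ge P$.

Step 2 is a convex problem in $r\binom{r+D}{r}$ unknowns. The algorithm never evaluates the loss or its derivatives.

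**Corollary 2 (forecast from checkpoints alone).** With suitably enlarged constants, $P\ge P_0$ and $R\le1$ imply $\max_{t\le n}\|\theta_t-\bar\theta_t\|\le R$.

## 03 Geometry of the Restricted Run

### Proof idea: a large system becomes $r+1$ scalar optimizers

Run the optimizer inside $S$ from time zero, and accumulate the parts of its updates that the projection removes. Call this sum the defect. A small historical residual forces the defect to be small during the history.

Each component of the defect is generated by only $r+1$ scalar optimizers. Of these, $r$ drive the motion in $S$ and one observes the component. The dimension $d$ has therefore disappeared.

It remains to show that an output of this small system cannot grow quickly relative to its own past. We prove that first. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

### Outputs of a fast–slow recurrence grow in a controlled way

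Let $z=(x,w)$ range over a fixed finite-dimensional real space, with maximum norm $|\cdot|$. Let $K$ be a compact subset, and let $V=(V^x,V^w)$ be real-analytic near $K\times\{0\}$. Let $B$ be diagonal with entries in $[0,\beta]$, where $\beta<1$. Define
$$T_h(x,w)=(x,Bw)+hV(x,w,h).$$

**Proposition 1 (uniform growth bound).** For every linear function $F$ of $z$, there are $C$, $N\ge1$ and $P_0$ with the following property. If $P_0\le P\le t<n$, $z_{j+1}=T_{1/n}(z_j)$ and $z_0,\dots,z_t\in K$, then
$$
n\,|F(z_{t+1})-F(z_t)|\le C(n/P)^N\max_{j\le P}|F(z_j)|. \tag{3}
$$

There is no additive error in (3), not even an exponentially small one. An expansion in $h$ alone cannot give this. Step 2 below converts the remainder of such an expansion into a multiple of the observed history.

*Proof.* Steps 1–4 are local. Fix a point of $K\cap\{w=0\}$ and translate it to the origin. Let $\mathcal O=\mathbb C\{z,h\}$ be the ring of convergent power series. Put
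$$T^*G(z,h)=G(T_hz,h),\qquad F_j=T^{*j}F,\qquad \Delta=T^*-1.$$
The ideal $\mathcal I=(F_0,F_1,\dots)\subset\mathcal O$ satisfies $T^*\mathcal I\subset\mathcal I$. We may assume $F\neq0$.

**Step 1. Iterates are bounded on thin polydiscs.**

Near the origin, $|T_hz|\le|z|+C|h|$, also for complex arguments. So for every small $\rho$ there is $c>0$ such that, for all $j\ge1$, the first $j$ iterates stay in $\{|z|<2\rho\}$ when $(z,h)$ lies in
$$\Omega_j=\{|z|<\rho,\ |h|<c/j\}.$$

**Step 2. Division on thin polydiscs loses only a fixed power.**

We claim that there are integers $\kappa,J$, depending only on the sequence $(F_j)$, with the following property. For every $\rho>0$ there are $\rho',\tau_0,C>0$ such that, whenever $\tau\le\tau_0$ and $G\in\mathcal I$ is holomorphic on $\{|z|<\rho,\ |h|<\tau\}$,
$$
|G(z,h)|\le C\tau^{-\kappa}\,\sup|G|\ \max_{i\le J}|F_i(z,h)|
\qquad(|z|\le\rho',\ |h|\le\tau/2). \tag{4}
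$$

We use Grauert–Hironaka division and track the dependence on $\tau$. Choose rationally independent weights $\lambda_i\ge1$, one for each coordinate of $z$. Order the monomials $h^lz^\alpha$ first by $l$ and then by $\lambda\cdot\alpha$. Every nonzero series has a least monomial.

By Dickson's lemma, there are finitely many $W_i\in\mathcal I$, with least monomials $X_i=h^{l_i}z^{\alpha_i}$, such that the least monomial of every nonzero element of $\mathcal I$ is divisible by some $X_i$. Normalize the coefficient of $X_i$ in $W_i$ to one, and set $\kappa=\max_il_i$. Choose $J$ so that every $W_i$ lies in $(F_0,\dots,F_J)$. Then $|W_i|\le C\max_{j\le J}|F_j|$ near the origin.

For $G=\sum G_{l,\alpha}h^lz^\alpha$, define the submultiplicative norm
$$\|G\|_*=\sum|G_{l,\alpha}|\,(\tau/2)^l\sigma^{\lambda\cdot\alpha}.$$
In $W_i-X_i$, the terms with $l=l_i$ have $\lambda\cdot\alpha>\lambda\cdot\alpha_i$. Their norm divided by $\|X_i\|_*$ is independent of $\tau$ and tends to zero with $\sigma$. For fixed small $\sigma$, the other terms contribute $O(\tau)$ to this ratio. We can therefore choose $\sigma\le\min(1,\rho/2)$, and then $\tau_0\le1$, both as small as needed, so that
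$$\|W_i-X_i\|_*\le\tfrac12\|X_i\|_*\qquad(\tau\le\tau_0).$$
Cauchy's estimates give $\|G\|_*\le C\sup|G|$.

Assign each monomial of $G$ to the first $X_i$ that divides it, if there is one. This gives $G=\sum q_iX_i+G'$, where no monomial of $G'$ is divisible by any $X_i$, and
$$\sum_i\|q_i\|_*\|X_i\|_*+\|G'\|_*=\|G\|_*.$$
Replacing each $X_i$ by $W_i$ creates an error of norm at most $\frac12\|G\|_*$. Repeat the procedure on that error and sum the resulting geometric series. We obtain
$$G=\sum_iQ_iW_i+G'',\qquad \sum_i\|Q_i\|_*\|X_i\|_*\le2\|G\|_*,$$
where $G''$ converges and has no monomial divisible by any $X_i$. Since $G''\in\mathcal I$, it is zero. Finally $\|X_i\|_*\ge c\tau^\kappa$, which proves (4) with $\rho'=\min_i\sigma^{\lambda_i}$.

**Step 3. The output satisfies an approximate difference equation.**

The ring $\mathcal R=\mathbb C\{x\}[[h]]$ is Noetherian. There is a formal invariant graph $w=\chi(x,h)=\sum_{i\ge1}h^i\chi_i(x)$, defined by
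$$\chi\big(x+hV^x(x,\chi,h),h\big)=B\chi+hV^w(x,\chi,h).$$
Indeed, the coefficient of $h^i$ expresses $(I-B)\chi_i$ through $\chi_1,\dots,\chi_{i-1}$, and $I-B$ is invertible. Invariant graphs of this kind are used for momentum methods by Kovachki and Stuart (2021).

Substituting $w=\chi$ defines a ring homomorphism $\mathrm{res}:\mathcal O\to\mathcal R$. It intertwines $T^*$ with the substitution $x\mapsto x+hV^x(x,\chi,h)$. That substitution fixes $h$ and is the identity modulo $h$. Hence
$$h^{-i}\,\mathrm{res}(\Delta^iF)\in\mathcal R\qquad(i\ge0).$$
The ascending chain of ideals generated by these elements stabilizes. So for some $N_1\ge2$ and some $\hat a_i\in\mathcal R$,
$$\mathrm{res}(\Delta^{N_1}F)=\sum_{i<N_1}h^{N_1-i}\,\hat a_i\,\mathrm{res}(\Delta^iF).$$

Set $\kappa'=\kappa+N_1$. Truncate $\hat a_i$ and $\chi$ modulo $h^{\kappa'}$, obtaining convergent series $a_i$ and $\tilde\chi$. Define
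$$\Gamma=\Delta^{N_1}F-\sum_{i<N_1}h^{N_1-i}a_i\Delta^iF\in\mathcal I,\qquad \omega=w-\tilde\chi(x,h).$$
On the graph $\omega=0$, both $\Gamma$ and $T^*\omega$ are divisible by $h^{\kappa'}$. Also $\partial_w(T^*\omega)=B+O(h)$. Thus, on a small complex polydisc and for some $\beta'<1$,
$$|\Gamma|\le C(|\omega|+|h|^{\kappa'}),\qquad |T^*\omega|\le\beta'|\omega|+C|h|^{\kappa'}.$$

Choose $\rho$ and $c$ in Step 1 so that the iterates stay in this polydisc. On $\Omega_j$ we then have
$$|T^{*j}\Gamma|\le C\big((\beta')^j+|h|^{\kappa'}\big)\le Cj^{-\kappa'}.$$
Since $T^{*j}\Gamma\in\mathcal I$, we may apply (4) with $\tau=c/j$. The functions $T^{*j}a_i$ are uniformly bounded on $\Omega_j$. Consequently, for all large $j$, $|z|\le\rho'$ and $0<h\le c/(2j)$,
$$
|\Delta^{N_1}F_j|\le C\sum_{i<N_1}h^{N_1-i}|\Delta^iF_j|+Cj^{-N_1}\max_{i\le J}|F_i|. \tag{5}
$$

**Step 4. One local window controls the next.**

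Fix a real $z$ with $|z|\le\rho'$ and a number $h>0$. Now $F_j$ is a numerical sequence and $\Delta$ is its forward difference. Let $\ell\ge J$ be a large integer, with $\ell h$ small. Taking the last two maxima below over $\ell/2\le j\le2\ell$, put
$$
Y=\max_{j\le\ell}|F_j|,\qquad
X=\sum_{i<N_1}\ell^i\max_j|\Delta^iF_j|,\qquad
Z=\ell^{N_1}\max_j|\Delta^{N_1}F_j|.
$$
Inequality (5) gives $Z\le C\ell hX+CY$.

We also have $X\le C(Y+Z)$. To see this, let $p$ be the polynomial of degree less than $N_1$ that agrees with $F_j$ at the first $N_1$ integers of $[\ell/2,2\ell]$. Repeated summation gives $\ell^i|\Delta^i(F-p)|\le CZ$ on this interval, for $i<N_1$. Thus $|p|\le Y+CZ$ at the integers of $[\ell/2,\ell]$. Lagrange interpolation at $N_1$ of these integers, spaced at least $c\ell$ apart, bounds the coefficients of $s\mapsto p(\ell s)$ by $C(Y+Z)$. The same bound follows for $\ell^i\Delta^ip$ on $[\ell/2,2\ell]$.

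For small $\ell h$, the two inequalities imply $X\le CY$. Since $N_1\ge2$, there are $\ell_0,c,C$ such that
$$
\ell\max_{\ell\le j\le2\ell}|F_{j+1}-F_j|\le C\max_{j\le\ell}|F_j|
\qquad(\ell_0\le\ell\le c/h). \tag{6}
$$

**Step 5. The local windows cover the run.**

Finitely many of these neighborhoods cover $K\cap\{w=0\}$. By compactness, (6) holds with common constants at every starting point of $K$ with $|w|$ small enough. Along the given orbit,
$$|w_j|\le C(\beta^j+1/n).$$
If $P_0$ is large, (6) therefore applies at every $z_j$ with $P/2\le j\le t$.

For $P\le s\le t$, put $Y_s=\max_{j\le s}|F(z_j)|$ and $\ell_s=\min(\lfloor s/2\rfloor,\lfloor cn\rfloor)$. We have $\ell_s\ge\ell_0$ if $P_0$ is large. Applying (6) at $z_{s-\ell_s}$ gives
$$Y_{\min(t,\,s+\ell_s)}\le(1+C)Y_s,\qquad |F(z_{s+1})-F(z_s)|\le CY_s/\ell_s.$$
It takes $O(1+\log(n/P))$ such extensions to get from $P$ to $t$. Also $n/\ell_t\le Cn/P$. This proves (3). ∎

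**The polynomial case.** Suppose that $T_h(z)$ is a polynomial in $z$, $h$ and the entries of $B$. Hilbert's basis theorem gives an identity $F_{N_0}=\sum_{i<N_0}a_iF_i$ with polynomial coefficients $a_i$. The number $N_0$ is independent of $K$ and $B$.

The coefficients are bounded for $z\in K$ and $0\le h\le1$. If $N_0\le P<P_0$, the identity thus bounds all outputs up to time $\min(t+1,P_0)$ by $C\max_{j\le P}|F(z_j)|$. For $t<P_0$ this gives (3), because $n\le P_0\,(n/P)$. For $t\ge P_0$, apply Proposition 1 with history length $P_0$. Hence $P_0$ can be replaced by $N_0$.

### Only $r+1$ channels are needed

We now prove Theorem 1.

**Lipschitz bounds.** A polynomial map of degree at most $D$, bounded by $\Lambda$ on a unit ball, is bounded and Lipschitz on each larger concentric ball. The constants depend only on $D$, $\Lambda$ and the radius. This follows by applying a linear functional, restricting to lines, and using the Chebyshev and Markov inequalities.

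So $g$ is bounded and Lipschitz on the ball of radius $\Lambda+1$ about $\theta_0$, uniformly in $d$. The optimizer states are convex combinations of their initial values and values of $q\circ g$. Hence there is $c_1>0$ such that $\max_{j\le t}\|x_j-\theta_j\|\le c_1$ implies
$$
\|\Psi_t[x]\|\le C,\qquad
\|\Psi_t[x]-\Psi_t[\theta]\|\le C\max_{j\le t}\|x_j-\theta_j\|. \tag{7}
$$
For AdamW, we choose $c_1$ so that the quantities under the square root along $x$ are at least $1/(2\Lambda)$.

**A projector compatible with the optimizer.** Let $\mathcal W$ be the set of all unit functionals in the $\ell^2$ case, and the set of coordinate functionals in the $\ell^\infty$ case. Then $\|x\|=\sup_{\varphi\in\mathcal W}|\varphi(x)|$. Moreover, for $\varphi\in\mathcal W$, the number $\varphi(\Psi_t[x])$ is the output of a single scalar optimizer with inputs $\varphi(x_j)$ and $\varphi(g(x_j))$. This holds because heavy ball is linear and AdamW acts coordinatewise.

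There are a basis $s_1,\dots,s_r$ of $S$ and functionals $\varphi_1,\dots,\varphi_r\in\mathcal W$ such that
$$\|s_a\|\le1,\qquad\varphi_a(s_b)=\mathbf 1_{a=b}.$$
In $\ell^2$, take an orthonormal basis. In $\ell^\infty$, take a basis matrix $Q$ and a set $\mathcal J$ of $r$ rows maximizing $|\det Q_{\mathcal J}|$. By Cramer's rule, the columns of $QQ_{\mathcal J}^{-1}$ and the coordinates in $\mathcal J$ have the required properties. This is the maximal-volume form of empirical interpolation (compare Chaturantabut and Sorensen, 2010). The projector $\Pi=\sum_as_a\varphi_a$ has norm at most $r$.

**The auxiliary run and its defect.** Define
$$
y_0=\theta_0,\qquad y_{t+1}=y_t-\eta\Pi\Psi_t[y],\qquad
e_t=-\eta\sum_{j<t}(I-\Pi)\Psi_j[y].
$$

**Lemma 1 (growth of the defect).** There are $C,N,P_0$ as in Theorem 1 with the following property. If $P_0\le P\le t<n$ and $\|y_j-\theta_j\|\le c_1$ for all $j\le t$, then
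$$n\|e_{t+1}-e_t\|\le C(n/P)^N\max_{j\le P}\|e_j\|.$$

*Proof.* Fix any $\varphi_0\in\mathcal W$. Write points of $\theta_0+S$ as $y(\gamma)=\theta_0+\sum_a\gamma_as_a$. For $0\le a\le r$, set
$$g_a(\gamma)=\varphi_a(g(y(\gamma)))=\sum_iA_i(f(y(\gamma)))\,\varphi_a(G_i(y(\gamma))).$$
The polynomials $f\circ y$ and $\varphi_a\circ G_i\circ y$ have $r$ variables and degree at most $D$. They are bounded by $\Lambda$ on $\sum_a|\gamma_a|\le1$. Both the number and the size of their coefficients are therefore bounded independently of $d$, $S$ and $\varphi_0$.

Collect these coefficients, the numbers $\varphi_0(s_a)$ and the number $\eta n$ in a parameter vector $\pi$. For AdamW, also include $\varphi_a(\theta_0)$, $\lambda$, $\nu_{\rm in}$ and $\nu_{\rm out}$.

Let $\mu_a$ be the state of the scalar optimizer associated with $\varphi_a$. Put
$$w_a=\mu_a-q(g_a(\gamma)),\qquad \psi_a=\psi\big(\varphi_a(y(\gamma)),\,q(g_a(\gamma))+Bw_a\big).$$
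With $\zeta=\varphi_0(e)$, one step of the auxiliary run reads
$$
\begin{aligned}
\gamma_a^+&=\gamma_a-\eta\psi_a &&(1\le a\le r),\\
\zeta^+&=\zeta-\eta\Big(\psi_0-\sum_{a=1}^r\varphi_0(s_a)\psi_a\Big),\qquad \pi^+=\pi,\\
w_a^+&=Bw_a+q(g_a(\gamma))-q(g_a(\gamma^+)) &&(0\le a\le r).
\end{aligned}
$$
Write $\eta=h\cdot(\eta n)$, with $h=1/n$. The difference in the last line is analytic and vanishes at $h=0$, so it is divisible by $h$. The system thus has the form $T_h$, with slow variable $x=(\gamma,\zeta,\pi)$. The map $T_h$ depends only on $r,A,D$ and the decay rates.

By (7), the orbit up to time $t$ lies in a fixed compact set $K$. To define $K$, bound all variables by a constant. For AdamW, also require $\nu_{\rm out}\ge0$, require the bias variables used in each $\psi_a$ to lie in $[0,\beta_1]$ and $[0,\beta_2]$, and require each quantity under a square root to be at least $1/(2\Lambda)$. The corresponding $V$ is analytic near $K\times\{0\}$.

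Apply Proposition 1 to $F=\zeta$, and take the supremum over $\varphi_0$. For gradient descent or heavy ball on a polynomial loss, the system is polynomial and its form depends only on $r$ and $D$. The polynomial case then gives the claim about $P_0$. ∎

### The defect transfers the bound to the true run

Put $R_0=(n/P)^N(\varepsilon+\delta)$. We may assume that $R_0$ is below a small constant. Otherwise, for large $C$, (1) follows from $\|\theta_t-\theta_0\|\le\Lambda$, and the hypothesis of (2) fails.

We use the discrete Grönwall inequality in the following form. If $b_t\geq0$ is nondecreasing and
$$0\le a_t\le b_t+\frac Cn\sum_{j<t}\max_{i\le j}a_i,$$
then $a_t\le e^Cb_t$ for $t\le n$. Each application proceeds by induction on $t$. The resulting bounds are at most $CR_0\le c_1$, which justifies the use of (7) and Lemma 1 at the next step.

The definitions give
$$
\theta_t-y_t=e_t+\Xi_t-\eta\sum_{j<t}\big(\Psi_j[\theta]-\Psi_j[y]\big). \tag{8}
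$$

**History.** For $t\le P$,
$$\|(I-\Pi)(\theta_t-y_t)\|=\|(I-\Pi)(\theta_t-\theta_0)\|\le(1+r)\varepsilon.$$
Apply $\Pi$ to (8) and use $\Pi e_t=0$. By (7) and Grönwall's inequality, $\|\theta_t-y_t\|\le C(\varepsilon+\delta)$. Solving (8) for $e_t$ now gives
$$\max_{t\le P}\|e_t\|\le C(\varepsilon+\delta).$$

**Future.** Lemma 1 gives $\|e_{t+1}-e_t\|\le CR_0/n$ for $t\ge P$, and hence $\|e_{t+1}\|\le CR_0$. By (8) and Grönwall's inequality, $\|\theta_t-y_t\|\le CR_0$ for all $t\le n$. Since $y_t-\theta_0\in S$, this proves (1).

**Restricted forecast.** Subtract (8) at time $P$ from (8) at time $t\ge P$, and apply $I-\Pi$. This yields
$$\|(I-\Pi)(\theta_t-\theta_P)\|\le C\,\frac{t-P}{n}R_0+C\delta.$$
The two components of the forecast error are
$$
\begin{aligned}
(I-\hat\Pi)(\theta_t-\hat\theta_t)&=(I-\hat\Pi)(I-\Pi)(\theta_t-\theta_P),\\
\hat\Pi(\theta_t-\hat\theta_t)&=\hat\Pi(\Xi_t-\Xi_P)-\eta\sum_{P\le j<t}\hat\Pi\big(\Psi_j[\theta]-\Psi_j[\hat\theta]\big).
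\end{aligned}
$$
A last application of Grönwall's inequality proves (2), and with it Theorem 1. ∎

### Two agreeing runs form one low-rank run

*Proof of Theorem 2.* The pair $(\theta_t,\theta'_t)$ is a run in $\mathbb R^{2d}$ for the field $(g(\theta),g'(\theta'))$. It is admissible with the map $A\times A$, degree $D$ and bound $2\Lambda$. Its perturbation size is at most $\delta+\delta'$.

The subspace $\{(s,s):s\in S\}$ has dimension $r$. The historical residual of the pair relative to this subspace is at most $2\varepsilon+\varepsilon'$. Also, $\|\theta_t-\theta'_t\|$ is at most twice the distance of the pair's displacement from it. Apply (1). ∎

*Proof of Corollary 2.* The restriction of $\Pi g$ to $\theta_0+S$ is feasible in Step 2 of the algorithm. Its residual at time $t$ is
$$\Pi\Xi_t+\eta\sum_{j<t}\Pi\big(g(\bar\theta_j)-g(\theta_j)\big),$$
which has norm at most $\delta+C\varepsilon$. Thus $\bar\theta$ is a run of the polynomial field $\theta\mapsto\bar g(\theta_0+\Pi(\theta-\theta_0))$, with $\delta'\le\delta+C\varepsilon$ and $\varepsilon'=\varepsilon$. Admissibility and the proofs above do not require the field to be a gradient.

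It remains to check that this run is bounded. Suppose that $\|\bar\theta_j-\theta_j\|\le1$ for all $j\le t$, where $t\ge P$. Then $\|\bar\theta_{t+1}-\theta_0\|\le\Lambda'$ for a constant $\Lambda'=\Lambda'(D,\Lambda)\ge\Lambda+1$. Theorem 2, with bound $\Lambda'$ and length $t+1$, gives $\|\bar\theta_{t+1}-\theta_{t+1}\|\le R\le1$. Induction completes the proof. ∎

## 04 Exact Constants and Counterexamples

### For quadratic losses, polynomial extrapolation is the exact price

The constants above are not explicit. On convex quadratics, the capture of future updates can be determined exactly. For $r<P$, define
$$K_{r,P}(t)=\max_{p\neq0,\ \deg p\le r}\frac{p(t)^2}{\sum_{j=0}^{P-1}p(j)^2}.$$

**Theorem 3 (sharp capture constant).** Consider unperturbed gradient descent on a quadratic loss with $0\preceq\eta\nabla^2L\preceq I$. For every subspace $S$ of dimension $r<P$ and every $t\ge P$,
$$\operatorname{dist}(u_t,S)^2\le K_{r,P}(t)\sum_{j<P}\operatorname{dist}(u_j,S)^2.$$
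For each $r,P,t$, no smaller constant is valid for all such losses and subspaces.

*Proof.* We use the following comparison theorem (Erdélyi, arXiv:1602.02315, Lemma 12.8). Let $w\not\equiv0$ be continuous on $[a,b]$, and let $t\ge b$. The supremum of $|F(t)|/\|Fw\|_{L^2[a,b]}$ over nonzero $F\in\operatorname{span}\{e^{\gamma_0s},\dots,e^{\gamma_rs}\}$ does not decrease when the real exponents $\gamma_0<\dots<\gamma_r$ are increased.

Let $w^2\,ds$ approach counting measure on $\{0,\dots,P-1\}$. The suprema converge, because a nonzero sum of $r+1$ real exponentials has at most $r<P$ zeros. Any negative exponents can then be increased to $-r\tau,\dots,-\tau,0$, for small $\tau>0$. The resulting space consists of the polynomials of degree at most $r$ in $(1-e^{-\tau s})/\tau$. Letting $\tau\to0$ gives
$$F(t)^2\le K_{r,P}(t)\sum_{j<P}F(j)^2 \tag{9}$$
for every sum of $r+1$ decaying real exponentials.

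In an orthonormal eigenbasis of the Hessian, $u_t=(c_ix_i^t)_i$ with $x_i\in[0,1]$. By continuity, assume that the $x_i$ are distinct and lie in $(0,1)$. Let $s_1,\dots,s_r$ be an orthonormal basis of $S$. The Cauchy–Binet formula gives
$$\operatorname{dist}(u_t,S)^2=\sum_{|\mathcal J|=r+1}\det\big([u_t,s_1,\dots,s_r]_{\mathcal J}\big)^2.$$
Each minor is a linear combination of the $r+1$ sequences $x_i^t$, $i\in\mathcal J$. Apply (9) to each minor and add.

For sharpness, take $d=r+1$, $x_i=e^{-i\tau}$ for $0\le i\le r$, $u_0=(1,\dots,1)$ and $S=a^\perp$. Then $\operatorname{dist}(u_t,S)=|\sum_ia_ix_i^t|/\|a\|_2$. Optimize over $a$ and let $\tau\to0$. ∎

So the small-step regime is the worst case over all these step sizes. For the historical SVD space, the theorem gives
$$\operatorname{dist}(u_t,S)\le\sqrt{PK_{r,P}(t)}\,\sqrt{M_r}\,\bar u.$$
For the window $P=8$, $H=24$ used by Wu and Zhou, the factor $\sqrt{PK_{r,P}(t)}$, rounded up, is as follows.

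| Rank | First future update | Last future update |
|---|---|---|
| 1 | 2.21 | 12.05 |
| 2 | 3.95 | 164.4 |

### Nonlinearity must raise the price

**Proposition 2 (necessary history and growth).** For gradient descent on polynomial losses with $\Lambda\ge r+2$, any constants for which (1) holds satisfy
$$P_0\ge\binom{r+D}{r},\qquad N\ge\binom{r+D}{r}.$$

*Proof.* Put $Q=\binom{r+D}{r}$, and choose rationally independent $\lambda_1,\dots,\lambda_r\in(0,1)$. On $\mathbb R^r\times\mathbb R$, take
$$L(x,y)=\tfrac12\sum_a\lambda_ax_a^2-\alpha\,y\,p(x),\qquad \deg p\le D.$$
Let $\theta_0=(1,\dots,1,0)$, $\eta=1/n$ and $S=\{y=0\}$. The run is admissible for small $\alpha>0$.

As long as $y=0$, we have $x_{t,a}=(1-\eta\lambda_a)^t$. For large $n$, the $Q$ monomials of degree at most $D$ in $x_t$ are geometric sequences with distinct ratios. By the Vandermonde determinant, we can choose $p$ with $p(x_t)=0$ for $t\le Q-2$ and $p(x_{Q-1})\ne0$. Then $y_t=0$ for $t\le Q-1$, but $y_Q\ne0$. So (1) fails for $P=Q-1$.

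Next choose $p$ so that $p(e^{-\lambda_1s},\dots,e^{-\lambda_rs})$ vanishes to order exactly $Q-1$ at $s=0$. Letting $\alpha\to0$ and then $n\to\infty$ gives, uniformly for $0\le\tau\le1$,
$$y_{\lfloor\tau n\rfloor}/\alpha\ \longrightarrow\ Y(\tau)=\int_0^\tau p(e^{-\lambda_1s},\dots,e^{-\lambda_rs})\,ds.$$
This function is nonzero and is $O(\tau^Q)$. With $P=\lfloor\tau n\rfloor$, (1) gives $\max_{[0,1]}|Y|\le C\tau^{Q-N}$ for all small $\tau$. Hence $N\ge Q$. ∎

For example, eight historical steps cannot certify a plane for all quartic losses, since $\binom52=10$. Moreover, $\alpha$ can be arbitrarily small. The examples of every degree can therefore be made arbitrarily close to one quadratic on any fixed complex ball. Derivative bounds alone cannot give (1).

### Analyticity and the second-moment floor cannot be dropped

**A smooth loss can turn without warning.** Take $L(x,y)=-x-\alpha yp(x)$, where $p$ is smooth, zero for $x\le\frac12$ and positive afterwards. Start gradient descent at zero, with $\eta=1/n$ and $P=n/2$. The history is exactly straight, so $M_1=0$. For small fixed $\alpha>0$, we have $x_t=t/n+O(\alpha^2)$. Thus $y_n$ is bounded below by a positive number independent of $n$.

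**AdamW can turn when its second moment vanishes.** Set the decay rates, stabilizers and weight decay to zero, which gives sign descent. Take $L=\frac12(x-1)^2+\frac12(y-3)^2$ and start at zero, with $\eta=2/n$ and $n$ odd. The first $(n-1)/2$ steps lie exactly on the diagonal. At time $n$, we have $y=2$ and $|x-1|\le\eta$.

## 05 Concluding Remarks

**Historical energy.** For admissible runs, the historical residual controls future restriction error linearly, over a training time that does not vanish. To guarantee relative error $E$, it suffices in the setting of Corollary 1 to discard an energy fraction of order $E^2(1+H/P)^{-2N}$. This agrees with the warning of Wu and Zhou against fixed retention thresholds.

**Prediction.** A nearly low-rank history determines the future to the accuracy of its own residual, even when the loss is known only to belong to the class.

**Scope.** The nonlinear constants, including $P_0$, come from finiteness arguments. They are not explicit, and Proposition 2 shows that they can be large. Independence of dimension requires bounded $k$ and $D$ and a fixed head $A$, so for a general transformer the constants depend on the model. Sampling noise in AdamW is covered only through $\delta$, which need not be small at a fixed batch size. The results concern parameter forecasts, and we report no experiments.
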